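# Counting the Attractors of Approximate Q-learning and SARSA(0) under the $\epsilon$-greedy Policy: a Square-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract**

Linear Q-learning and SARSA(0) with $\epsilon$-greedy exploration track a Differential Inclusion (DI). An attractor of this DI may lie inside a greedy region, or in a sliding mode where actions are tied. Both kinds have been found in small examples. We ask how many of each kind a large instance has. Take $n$ states, a fixed number $d$ of Gaussian features, centered Gaussian rewards, and any transition kernel within a constant factor of uniform. We prove that the expected number of attractors with $k$ ties has order $n^{k/2}$, for $0\le k\le d-1$. The total is thus of the order of the square root of the number of greedy regions, and almost all of it comes from sliding modes. The expected number of self-consistent regions has an explicit limit that does not depend on the kernel. We also show that adding a constant to the rewards changes these counts drastically.

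## 1 Introduction

Value-based Reinforcement Learning (RL) with function approximation can have several limits, and its greedy policy can chatter forever (Bertsekas and Tsitsiklis, 1996; Gordon, 1996; Young and Sutton, 2020). Gopalan and Thoppe (2022) explain these behaviors for linear Q-learning and SARSA(0) through a piecewise affine DI. Each greedy region drives the iterates towards a point called its *landmark*. A region that contains its own landmark is *self-consistent*. Neighboring regions can also push against each other and create a *sliding-mode* attractor on their common boundary.

Gopalan and Thoppe found their examples by random search over Markov Decision Processes (MDPs) with two states. We ask what such a search returns when the MDP is large. Are sliding modes a curiosity, or are they the usual kind of attractor?

A heuristic suggests the answer. With $n$ states, two actions and two features, the plane is cut into $2n$ greedy regions. Crossing a boundary changes the policy at one state and the drift by about $1/n$. Along a circle, the tangential drift therefore resembles a random walk, which changes sign about $\sqrt n$ times. Almost all of these changes occur at jumps, that is, on boundaries.

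Our main result establishes this square-root law in every dimension and sorts the attractors by their number of ties. The proof accounts for bootstrapping and for the dependence of the state distribution on the policy. It also gives an exact limit for self-consistent regions. With two actions and centered rewards, their expected number tends to
$$
\Big(1-\frac{\gamma(1-\epsilon)}{\pi}\Big)^{1-d}\ \text{ for Q-learning},\qquad \Big(1-\frac{\gamma(1-\epsilon)^2}{\pi}\Big)^{1-d}\ \text{ for SARSA(0)}.
$$

**Related Work:** Earlier results on these equilibria give conditions for existence or uniqueness, or construct particular instances. De Farias and Van Roy (2000) show that fixed points may not exist. Lim and Lee (2025) give sufficient conditions, and examples in which the number of solutions changes with $\epsilon$. Mehta and Meyn (2026) find two solutions even when the optimal Q-function is representable. For aggregation with logit exploration, Satpathy (2026) proves that there are finitely many equilibria and constructs attracting cycles. We know of no earlier count for random instances under $\epsilon$-greedy exploration.

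Random features have been studied for policy evaluation, where there is one linear system to solve (Ghavamzadeh et al., 2010; Brellmann et al., 2023). The sensitivity of value-based methods to reward offsets is documented by Naik et al. (2024).

Our method comes from Kac–Rice counts for smooth random systems (Auffinger et al., 2013; Fyodorov and Khoruzhenko, 2016). The closest precedent is McLennan (2005), who counts the Nash equilibria of a random game one support at a time. We proceed one set of ties at a time.

## 2 Setup and Main Result

We first recall the algorithm and the DI of Gopalan and Thoppe (2022). We then describe the random model and state our results.

The MDP has states $\{1,\dots,n\}$, actions $\{1,\dots,m\}$, kernel $P$, rewards $r(s,a)$ and discount factor $\gamma\in[0,1)$. The feature matrix $\Phi\in\mathbb R^{nm\times d}$ has rows $\phi(s,a)^T$. We fix $m,d\ge2$, $\epsilon\in(0,1)$ and $\epsilon'\in[0,1]$.

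Let $T_s(\theta)=\arg\max_a\phi(s,a)^T\theta$. A deterministic policy $\mathbf a$ is *greedy at* $\theta$ if $\mathbf a(s)\in T_s(\theta)$ for all $s$. Its randomization $\pi^\epsilon_{\mathbf a}$ gives probability $p=1-\epsilon+\epsilon/m$ to $\mathbf a(s)$ and $q=\epsilon/m$ to each other action. Write $\mu_{\mathbf a}$ for the stationary state distribution under $\pi^\epsilon_{\mathbf a}$.

At step $j$, let $\mathbf a_j$ be greedy at $\theta_j$, with ties broken by the order on actions. Draw $s\sim\mu_{\mathbf a_j}$, $a\sim\pi^\epsilon_{\mathbf a_j}(\cdot|s)$, $s'\sim P(\cdot|s,a)$ and $a'\sim\pi^{\epsilon'}_{\mathbf a_j}(\cdot|s')$, and set
$$
\theta_{j+1}=\theta_j+\alpha_j\big[r(s,a)+\gamma\phi(s',a')^T\theta_j-\phi(s,a)^T\theta_j\big]\phi(s,a). \tag{1}
$$
The choice $\epsilon'=0$ gives Q-learning, and $\epsilon'=\epsilon$ gives SARSA(0).

Let $D_{\mathbf a}$ be diagonal with entries $\mu_{\mathbf a}(s)\pi^\epsilon_{\mathbf a}(a|s)$, and let $P_{\mathbf a}$ have entries $P(s'|s,a)\pi^{\epsilon'}_{\mathbf a}(a'|s')$. On the greedy region of $\mathbf a$, the mean update is $f(\theta)=b_{\mathbf a}-A_{\mathbf a}\theta$, where
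$$
b_{\mathbf a}=\Phi^TD_{\mathbf a}r,\qquad A_{\mathbf a}=\Phi^TD_{\mathbf a}(I-\gamma P_{\mathbf a})\Phi .
$$
The landmark of this region is $A_{\mathbf a}^{-1}b_{\mathbf a}$, and the limiting DI is
$$
\dot\theta\in h(\theta):=\bigcap_{\delta>0}\overline{\mathrm{co}}\,f(B(\theta,\delta)). \tag{2}
$$

We make the following assumptions.

- **B1.** For a constant $K$ and all $s,a,s'$, we have $1/(Kn)\le P(s'|s,a)\le K/n$.
- **B2.** The entries of $\Phi$ are $N(0,1)$, the rewards are $N(\bar r,1)$, and all are independent. They are drawn once, before the algorithm runs.
- **B3.** $\alpha_j>0$, $\sum_j\alpha_j=\infty$ and $\sum_j\alpha_j^2<\infty$.

An *equilibrium* is a point with $0\in h(\theta)$. It is an *attractor* if it is asymptotically stable for all solutions of (2). The *order* of $\theta\ne0$ is its number of ties, $\sum_s(|T_s(\theta)|-1)$. Almost surely (a.s.), no nonzero point has order above $d-1$.

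Let $N_k$ and $N_k^{\rm att}$ count the nonzero equilibria and attractors of order $k$. Then $N_0$ is a.s. the number of self-consistent regions, and equilibria of order $k\ge1$ are sliding-mode equilibria.

Finally, let $u_1$ and $u_2$ be the first two moments of the maximum of $m$ independent standard normals, and put
$$
\lambda=\epsilon+(1-\epsilon)\big(u_2-\gamma(1-\epsilon')u_1^2\big),\qquad w=\frac{p^2u_2+q^2(m-u_2)}{p^2+(m-1)q^2},\qquad \kappa=\frac{\sqrt w}{\lambda}.
$$
Note that $\lambda\ge\epsilon$ and $w>0$. Throughout, $n$ is sufficiently large. The positive constants $c,C$, and those implied by $O(\cdot)$, depend only on $m,d,\gamma,\epsilon,\epsilon',K$.

**Theorem 2.1 (Main Theorem: square-root law).** Suppose B1 and B2 hold, with $0\le\bar r\le1$.

(a) For every $0\le k\le d-1$,
$$
c\,n^{k/2}(1+\bar r\sqrt n)^{d-1-k}\le\mathbb E N_k^{\rm att}\le\mathbb E N_k\le C\,n^{k/2}(1+\bar r\sqrt n)^{d-1-k}.
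$$

(b) With probability at least $c$, we have $N_{d-1}^{\rm att}\ge c\,n^{(d-1)/2}$.

(c) If $\bar r=0$, then $\mathbb E N_0=\kappa^{d-1}+O(n^{-1/3})$.

*Proof Outline.* On a boundary with $k$ ties, the stationary state-action distributions of the adjacent policies form a polytope of dimension $k$. An equilibrium therefore solves $d$ equations in $d-k$ position variables and $k$ mixing variables. We count the solutions with the Kac–Rice formula, and a Lyapunov function shows that a fixed share of this count consists of attractors. A second moment bound gives (b). Part (c) follows from the distribution of a landmark's direction. Appendix A has the details.

The next two results concern the iterates themselves, and assume B1–B3. Their stated probabilities refer to the draw of $(\Phi,r)$. For a draw in the event concerned, the conclusion holds a.s. from every initial point. The proofs are in Appendix B.

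**Corollary 2.2 (Policy chattering).** If $\bar r=0$, then with probability at least $1-\kappa^{d-1}-Cn^{-1/3}$, the greedy policy in (1) changes infinitely often.

**Theorem 2.3 (Collapse and non-convergence).**

(a) If $-1\le\bar r<0$, then $\theta_j\to0$ with probability at least $1-C/(|\bar r|\sqrt n)$.

(b) If $\bar r=0$, then $\theta_j\to0$ with probability at least $c$.

(c) If $\bar r=0$ and $d$ is even, then with probability at least $c$ the iterates are bounded but do not converge.

On each of these events, (2) has no nonzero equilibrium.

**Remark 2.4.** By Theorem 2.3(b), the probability in Theorem 2.1(b) cannot tend to one when $\bar r=0$. By Markov's inequality, in that case the equilibria of order below $d-1$ number $o(n^{(d-1)/2})$ with high probability.

**Remark 2.5.** With high probability, the number of greedy regions has order $n^{d-1}$, which explains the name of the law. The upper bound holds because $O(n)$ hyperplanes through the origin cut out the regions. For the lower bound, Appendix A constructs $cn^{d-1}$ rays of order $d-1$. In the slice $\theta_d=1$, each ray is the unique minimizer of a generic linear function over some region, so these regions are distinct.

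## 3 Illustration via Examples

The numbers in this section are evaluations of the formulas above.

### 3.1 Case study: Two actions and two features

Take $\gamma=0.75$ and $\epsilon=0.1$, as in the first examples of Gopalan and Thoppe (2022). Here $u_1=1/\sqrt\pi$ and $u_2=w=1$. Changing $\bar r$ does not change the ranking of policies in the MDP, but it leads to three different pictures.

**Centered rewards – Sliding modes dominate.** On average, only about $1.27$ of Q-learning's $2n$ regions are self-consistent. The expected number of sliding-mode attractors has order $\sqrt n$.

**Positive mean – Many self-consistent regions.** For fixed $\bar r\in(0,1]$, the expected number of each kind of attractor has order $\sqrt n$.

**Negative mean – Collapse.** For fixed $\bar r\in[-1,0)$, with probability tending to one, the iterates converge to the origin, where all actions are tied.

### 3.2 Case study: Q-learning and SARSA(0) on opposite sides of a threshold

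Let $\bar r=0$, and take $n\to\infty$ first. If $\kappa>1$, the expected number of self-consistent regions grows exponentially in $d$. If $\kappa<1$, the probability that even one exists is exponentially small.

For $m=3$, we have $u_1^2=9/(4\pi)$ and $u_2=1+\sqrt3/(2\pi)$. With $\epsilon=0.1$, the condition $\kappa<1$ becomes $\gamma(1-\epsilon')<0.184\ldots$. At $\gamma=0.2$, SARSA(0) is below the threshold and Q-learning is above it.

With many actions, both are below it. Indeed, $u_2\to\infty$ as $m\to\infty$, while $w\le u_2$ and $\lambda\ge(1-\epsilon)(1-\gamma)u_2$. Hence $\kappa\to0$, and the probability of perpetual policy chattering approaches one.

## 4 Conclusion and Future Directions

For centered rewards, sliding modes account for almost all of the expected number of attractors. Counting landmarks alone gives a bounded expectation, while the full count has order $n^{(d-1)/2}$.

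Our model has a dense kernel, stationary sampling, fixed $d$, and features that are independent of the rewards and contain no constant column. It would be useful to relax each of these restrictions. We have also not compared the basins of the attractors. Finally, we conjecture, but have not proved, that an instance with any nonzero equilibrium typically has on the order of $n^{(d-1)/2}$ attractors.

## A Proof of Main Result

We state two known results, prove four lemmas, and then prove Theorem 2.1.

**Theorem A.1** (Kac–Rice formula; Azaïs and Wschebor, 2009, Chapter 6). Let $U\subset\mathbb R^d$ be open and let $r$ be Gaussian with identity covariance. Let $Z(y)=G(y)r+g(y)\in\mathbb R^d$, where $G$ and $g$ are smooth and $G(y)$ has rank $d$. Then a.s. the Jacobian $Z'$ is invertible at every zero, and for measurable $\psi\ge0$,
$$
\mathbb E\sum_{y:Z(y)=0}\psi(y,r)=\int_U\mathbb E\big[\psi(y,r)\,|\det Z'(y)|\ \big|\ Z(y)=0\big]\,p_{Z(y)}(0)\,dy,
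$$
where $p_{Z(y)}$ is the density of $Z(y)$.

In this finite-dimensional setting, the identity is the coarea formula on the manifold $\{(y,r):Z=0\}$.

**Theorem A.2** (Relative VC inequality; Boucheron et al., 2005, Theorem 5.1). Let $Q_n$ be the empirical law of $n\ge2$ independent samples from $Q$. With probability at least $1-\delta$, every set $B$ in a given class of VC dimension $v\ge1$ satisfies
$$
|Q_n(B)-Q(B)|^2\le C\max\{Q_n(B),Q(B)\}\,\frac{v\log n+\log(1/\delta)}{n},
$$
with a universal constant $C$.

### A.1 Typical features

By B1, $1/(Kn)\le\mu_{\mathbf a}(s)\le K/n$, so the entries of $D_{\mathbf a}$ lie in $[c/n,C/n]$. Put $R_s=1+\max_a|\phi(s,a)|$ and $\beta=(1-\epsilon)u_1>0$. For use in Appendix B, fix a skew-symmetric matrix $\Omega$, orthogonal if $d$ is even and zero otherwise, and put $\chi(s,a)=\phi(s,a)^T\Omega\sum_{a'\ne a}\phi(s,a')$.

For a unit vector $\omega$, let $\mathrm{err}(\mathbf a,\omega)$ be the largest of
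$$
\|A_{\mathbf a}-I-(\lambda-1)\omega\omega^T\|,\qquad \Big\|\frac{\Phi^TD_{\mathbf a}^2\Phi}{\operatorname{tr}D_{\mathbf a}^2}-I-(w-1)\omega\omega^T\Big\|,
$$
$$
|\Phi^TD_{\mathbf a}\mathbf 1-\beta\omega|,\qquad |\Phi^TD_{\mathbf a}\chi+\beta\Omega\omega|.
$$

**Lemma A.3.** Let $S_0$ be a set of fewer than $d$ states. Condition on their features, and then fix a unit vector $\omega$. Let $\mathbf a$ take prescribed actions on $S_0$ and be greedy at $\omega$ elsewhere. For each $\ell\ge2$,
$$
\|\mathrm{err}(\mathbf a,\omega)\|_{L^\ell}\le C_\ell\, n^{-1/2}\Big(1+\sum_{s\in S_0}R_s^3\Big).
$$

*Proof.* Condition also on $\mathbf a$. This fixes $D_{\mathbf a}$ and $P_{\mathbf a}$, and leaves the blocks $\phi(s,\cdot)$, $s\notin S_0$, independent. Within a block, the components orthogonal to $\omega$ remain standard Gaussian and independent of $g_a=\phi(s,a)^T\omega$. Symmetric functions of $(g_a)$ are independent of the maximizing index. Hence, with $\pi_a=\pi^\epsilon_{\mathbf a}(a|s)$,
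$$
\mathbb E\sum_a g_a=0,\quad \mathbb E\sum_a\pi_ag_a=\beta,\quad \mathbb E\sum_a\pi_ag_a^2=\epsilon+(1-\epsilon)u_2,\quad \mathbb E\sum_a\pi_a^2g_a^2=w\sum_a\pi_a^2 .
$$
Averaging a block under $\pi^{\epsilon'}_{\mathbf a}$ gives mean $(1-\epsilon')u_1\omega$, whatever the state. Also, since $\omega^T\Omega\omega=0$,
$$
\mathbb E[\phi(s,a)\chi(s,a)\mid g]=\Omega\omega\sum_{a'\ne a}g_{a'}.
$$
Terms involving $S_0$, and terms of $\Phi^TD_{\mathbf a}P_{\mathbf a}\Phi$ with $s=s'$, have total weight $O(1/n)$. So each of the four expressions inside the norms has mean $O(n^{-1}(1+\sum_{S_0}R_s^3))$.

Resampling one block changes each expression by the same order in $L^\ell$, because each state has weight $O(1/n)$ and each pair of states has weight $O(1/n^2)$. Burkholder's inequality, applied to the martingale that reveals the blocks in turn, finishes the proof. ∎

Almost surely, for every $\mathbf a$, any $d$ of the vectors $\phi(s,a)-\phi(s,\mathbf a(s))$ with $a\ne\mathbf a(s)$ are linearly independent. We call this *general position* and assume it from now on.

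**Lemma A.4.** There is an event $\mathcal G$, determined by $\Phi$ and with $\Pr(\mathcal G^c)\le C_\ell n^{-\ell}$ for every $\ell$, on which the following hold.

- **G1.** $\sum_sR_s^8\le Cn$ and $\Phi^T\Phi\succeq nI$.
- **G2.** $\mathrm{err}(\mathbf a,\omega)\le Cn^{-1/3}$ whenever $\mathbf a$ is greedy at the unit vector $\omega$.
- **G3.** Every intersection of at most $4md$ open or closed half-spaces in $\mathbb R^{md}$, of Gaussian measure $\varrho$, contains between $n\varrho/2-n^{1/4}$ and $2n\varrho+n^{1/4}$ of the blocks $\phi(s,\cdot)$.

*Proof.* G1 follows from moment bounds for independent sums. G3 follows from Theorem A.2 with $\delta=\exp(-n^{1/5})$.

For G2, note that the points at which $\mathbf a$ is greedy form a pointed polyhedral cone. Each extreme ray is specified by $d-1$ triples $(s,a,\mathbf a(s))$ and a sign, and there are no further ties on it. Its direction depends only on the features of the states in these triples. There are $O(n^{d-1})$ specifications. Lemma A.3, Markov's inequality and a union bound thus give $\mathrm{err}\le n^{-1/3}$ on every extreme ray of every cone, with the required probability.

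All extreme unit vectors of the cone of $\mathbf a$ then lie within $Cn^{-1/3}$ of $\Phi^TD_{\mathbf a}\mathbf 1/\beta$. So does every unit vector in the cone, and G2 follows. ∎

In particular, on $\mathcal G$,
$$
v^TA_{\mathbf a}v\ge c|v|^2\quad\text{for all }v,\text{ whenever }\mathbf a\text{ is greedy at some nonzero point.} \tag{3}
$$

### A.2 Changing the policy

The next lemma uses the perturbation identity of Schweitzer (1968).

**Lemma A.5.** Fix $\mathbf a$. There are diagonal matrices $H_{s,a}$, for $a\ne\mathbf a(s)$, with the following properties. Up to $O(1/n)$ in each entry, $H_{s,a}$ equals $1$ at $(s,a)$, $-1$ at $(s,\mathbf a(s))$, and $0$ elsewhere. If $\mathbf a'$ differs from $\mathbf a$ exactly on $\Delta$, then
$$
D_{\mathbf a'}=D_{\mathbf a}+(1-\epsilon)\sum_{s\in\Delta}\mu_{\mathbf a'}(s)H_{s,\mathbf a'(s)},\qquad \frac{\mu_{\mathbf a'}(\cdot)}{\mu_{\mathbf a}(\cdot)}=1+O(|\Delta|/n).
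$$

*Proof.* Let $Q$ be the state transition matrix under $\pi^\epsilon_{\mathbf a}$, and let $\zeta_{s,a}$ be the row vector $P(\cdot|s,a)-P(\cdot|s,\mathbf a(s))$. Stationarity gives
$$
(\mu_{\mathbf a'}-\mu_{\mathbf a})(I-Q)=(1-\epsilon)\sum_{s\in\Delta}\mu_{\mathbf a'}(s)\zeta_{s,\mathbf a'(s)}.
$$
By B1, $Q$ contracts zero-sum vectors in $\ell_1$ by the factor $1-1/K$, and $\|vQ\|_\infty\le K\|v\|_1/n$. Hence $\xi_{s,a}=\sum_{i\ge0}\zeta_{s,a}Q^i$ has entries $O(1/n)$, and
$$
\mu_{\mathbf a'}-\mu_{\mathbf a}=(1-\epsilon)\sum_{s\in\Delta}\mu_{\mathbf a'}(s)\xi_{s,\mathbf a'(s)}.
$$
This proves the second claim. For the first, substitute it into the entrywise identity $D_{\mathbf a'}-D_{\mathbf a}=\mu_{\mathbf a'}(\pi^\epsilon_{\mathbf a'}-\pi^\epsilon_{\mathbf a})+(\mu_{\mathbf a'}-\mu_{\mathbf a})\pi^\epsilon_{\mathbf a}$. ∎

**Lemma A.6.** Fix $\Phi\in\mathcal G$. Let $\mathbf a,\mathbf a'$ be greedy at unit vectors $\omega,\omega'$ with $|\omega-\omega'|\le\rho$, where $n^{-2/3}\le\rho\le2$. Then $\Gamma=D_{\mathbf a}^{-1}D_{\mathbf a'}-I$ has bounded entries, and
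$$
\sum_{s,a}|\Gamma(s,a)|R_s^2\le Cn\rho^{3/4}. \tag{4}
$$
If moreover $|\omega-\omega'|=\rho$ and $\rho$ is below a small constant, then $\mathrm{Cov}(b_{\mathbf a'}\mid b_{\mathbf a})\succeq c\rho I/n$.

*Proof.* At a state where the policies differ, some feature difference $\nu$ satisfies $\nu^T\omega\le0\le\nu^T\omega'$. This has Gaussian probability $O(\rho)$, so G3 gives $|\Delta|\le Cn\rho$. By Lemma A.5, $\Gamma$ is $O(\rho)$ off $\Delta$ and $O(1)$ on $\Delta$. Hölder's inequality and G1 give $\sum_\Delta R_s^2\le Cn\rho^{3/4}$, which proves (4).

Now fix a unit vector $u$. In a Gaussian block, $\nu=\phi(s,2)-\phi(s,1)$ and $\sigma=\phi(s,2)+\phi(s,1)$ are independent. Consider the conditions
$$
\nu^T\omega<0<\nu^T\omega',\qquad \sigma^T\omega>0,\quad\sigma^T\omega'>0,\quad|\sigma^Tu|\ge\tfrac14,
$$
together with $\phi(s,a)^T\omega<0$ and $\phi(s,a)^T\omega'<0$ for $a\ge3$. They have probability at least $c\rho$. Applying G3 to each sign of $\sigma^Tu$, we see that at least $cn\rho$ states satisfy them.

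At such a state, $\mathbf a(s)=1$ and $\mathbf a'(s)=2$. So $\Gamma(s,1)=q/p-1+O(\rho)$ and $\Gamma(s,2)=p/q-1+O(\rho)$ are bounded away from zero. Thus $|\Gamma\Phi u|^2\ge cn\rho$. Using G1 and (4),
$$
\begin{aligned}
\mathrm{Var}(u^Tb_{\mathbf a'}\mid b_{\mathbf a})&=\min_v|D_{\mathbf a}(\Gamma\Phi u-\Phi v)|^2\\
&\ge\frac c{n^2}\Big(|\Gamma\Phi u|^2-\frac1n|\Phi^T\Gamma\Phi u|^2\Big)\ge\frac{c\rho-C\rho^{3/2}}n .
\end{aligned}
$$
For small $\rho$, this is the claim. ∎

### A.3 The equilibrium equations

A *face* $F$ is the set of nonzero $\theta$ with given tie sets $(T_s)$. There are $O(n^d)$ faces. Fix one of order $k$ and put $\mathbf a(s)=\min T_s$. List the other tied pairs as $(s_i,a_i)$, $1\le i\le k$, and let $\nu_i=\phi(s_i,a_i)-\phi(s_i,\mathbf a(s_i))$. We call the triples $(s_i,a_i,\mathbf a(s_i))$ the *pattern* of $F$. The face is an open cone in the $(d-k)$-dimensional space $L=\{\nu_1,\dots,\nu_k\}^\perp$.

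The $\nu_i$ are linearly independent, so each policy $\mathbf a'$ that is greedy at $\theta\in F$ is uniquely greedy at points arbitrarily near $\theta$. Hence $h(\theta)$ is the convex hull of the corresponding vectors $b_{\mathbf a'}-A_{\mathbf a'}\theta$. Tied actions have equal values, so $P_{\mathbf a'}\Phi\theta=P_{\mathbf a}\Phi\theta$. These vectors therefore equal $\Phi^TD_{\mathbf a'}\delta(\theta)$, where
$$
\delta(\theta)=r-(I-\gamma P_{\mathbf a})\Phi\theta .
$$

For $x\in\mathbb R^k$, put $D_x=D_{\mathbf a}+n^{-1}\sum_ix_iH_{s_i,a_i}$. By Lemma A.5, $D_{\mathbf a'}=D_x$ at the point
$$
x_i^{\mathbf a'}=(1-\epsilon)\,n\,\mu_{\mathbf a'}(s_i)\,\mathbf 1\{\mathbf a'(s_i)=a_i\}.
$$
The nonzero coordinates of $x^{\mathbf a'}$ lie in $[x_0,K]$, where $x_0=(1-\epsilon)/K$. Let $X\subset[0,K]^k$ be the convex hull of these points. Considering $\mathbf a$ and the policies that differ from it at one state shows that $X$ contains the box $X_0=[x_0/(2d),x_0/d]^k$.

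We conclude that $\theta\in F$ is an equilibrium exactly when, for some $x\in X$,
$$
Z(\theta,x):=\Phi^TD_x\delta(\theta)=b_{\mathbf a}-A_{\mathbf a}\theta+\frac1nJx=0. \tag{5}
$$
Here $J=J(\theta)$ has columns $J_i=\Phi^TH_{s_i,a_i}\delta(\theta)$.

Given $\Phi$, Theorem A.1 applies on $F\times\{x:D_x\succ0\}$. The equations have degree at most two, so Bézout's theorem gives at most $2^d$ zeros per face, a.s. Consequently, $\mathcal G^c$ contributes $O(1/n)$ to every $\mathbb E N_k$.

Fix $\Phi\in\mathcal G$, $x\in X$ and $\theta=t\omega\in F$ with $|\omega|=1$. We record three estimates.

*The Jacobian.* It equals $(-A_x|_L,\ J/n)$, where $A_x=\Phi^TD_x(I-\gamma P_{\mathbf a})\Phi$. Row $(s,a)$ of $(I-\gamma P_{\mathbf a})\Phi$ has norm at most $CR_s$, and $R_s^2\le Cn^{1/4}$ by G1. Hence
$$
\|A_x-A_{\mathbf a}\|+|\Phi^T(D_x-D_{\mathbf a})\mathbf 1|\le Cn^{-3/4}. \tag{6}
$$

*The density.* The vector $Z$ has mean $z=\bar r\,\Phi^TD_x\mathbf 1-tA_x\omega$. Its covariance $\Sigma=\Phi^TD_x^2\Phi$ lies between $cI/n$ and $CI/n$. Hence
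$$
c\,n^{d/2}e^{-Cn|z|^2}\le p_Z(0)\le C\,n^{d/2}e^{-cn|z|^2}. \tag{7}
$$

*The conditional law.* Given $Z=0$, the vector $\delta$ has the law of $\delta^\circ=\delta-D_x\Phi\Sigma^{-1}Z$. Moreover,
$$
|\delta^\circ(s,a)-\delta(s,a)|\le CR_s|Z|,\qquad|\delta(s,a)-r(s,a)|\le CR_st. \tag{8}
$$

### A.4 Proof of Theorem 2.1

**Upper bound in (a).** By (8) and G1, the conditional $L^d$ norm of $J_i$ is at most $C(1+t)R_{s_i}^2$. Hadamard's and Hölder's inequalities give
$$
\mathbb E\big[|\det Z'|\ \big|\ Z=0\big]\le Cn^{-k}(1+t)^k\prod_iR_{s_i}^2 .
$$
By G2 and (6), $|A_x\omega|\ge c$. So $|z|\ge c|t-t_0|$ for some $t_0=t_0(\omega,x)$ with $|t_0|\le C\bar r$. It follows that
$$
\int_0^\infty t^{d-k-1}(1+t)^ke^{-cn|z|^2}dt\le Cn^{-1/2}(\bar r+n^{-1/2})^{d-k-1}.
$$
Faces with the same pattern are disjoint subsets of the same space $L$. By Theorem A.1 and (7), together they contribute at most $C\Psi_k\prod_iR_{s_i}^2$, where
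$$
\Psi_k=n^{d/2-k-1/2}(\bar r+n^{-1/2})^{d-k-1}=n^{-k/2}(1+\bar r\sqrt n)^{d-1-k}.
$$
The sum of $\prod_iR_{s_i}^2$ over patterns is at most $C(\sum_sR_s^2)^k\le Cn^k$. This proves the upper bound.

**A family of attractors.** Let $\eta>0$ be a small constant and let $e_1,\dots,e_d$ be the standard basis. The constants in $O(\eta)$ and $O(\sqrt\eta)$ do not depend on $\eta$. Once $\eta$ is fixed, the other constants may depend on it.

For $i<d$, say that state $s$ has *type $i$* if, within $\eta$ in each coordinate,
$$
\phi(s,1)\approx e_d,\qquad\phi(s,2)\approx e_d+e_i,\qquad\phi(s,a)\approx0\quad(a\ge3).
$$
By G3, there are at least $cn$ states of each type. Take states $s_1,\dots,s_k$ of types $1,\dots,k$, and the pattern that ties actions 1 and 2 at each of them. Then $\nu_i=e_i+O(\eta)$.

Let $W$ be the set of unit vectors $\omega\in L$ with $\omega_d\ge1/2$. It has surface measure at least $c$; for $k=d-1$ it is a single point, of measure one. On $W$, actions 1 and 2 are the maximizers at each $s_i$. By general position, almost every $\omega\in W$ lies in a face with exactly this pattern.

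Call a zero $(\theta^*,x^*)$ of (5) on such a face *certified* if
$$
\theta^*/|\theta^*|\in W,\qquad x^*\in X_0,\qquad|\eta J_i+e_i|\le\sqrt\eta\quad\text{for all }i.
$$
We claim that, on $\mathcal G$, a certified zero is an attractor. For $\theta$ near $\theta^*$, every policy $\mathbf a'$ greedy at $\theta$ is also greedy at $\theta^*$. With $J=J(\theta^*)$,
$$
b_{\mathbf a'}-A_{\mathbf a'}\theta=\frac1nJ(x^{\mathbf a'}-x^*)-A_{\mathbf a'}(\theta-\theta^*). \tag{9}
$$

Put $y_i=\nu_i^T\theta$. If $y_i\ne0$, then $x_i^{\mathbf a'}-x_i^*$ has the sign of $y_i$ and magnitude at least $x_0/(2d)$. The matrix $(\eta\nu_i^TJ_l)_{i,l}$ equals $-I+O(\sqrt\eta)$. So in a small neighborhood of $\theta^*$, every solution of (2) satisfies $\mathrm{sign}(y_i)\dot y_i\le-c/n$ for almost all times with $y_i\ne0$. The derivative of $|y_i|$ vanishes for almost all times with $y_i=0$.

Next, let $v$ be the orthogonal projection of $\theta-\theta^*$ onto $(\operatorname{range}J)^\perp$, and write $\theta-\theta^*=v+\eta J\xi$. Since $\nu_i^Tv=(\nu_i+\eta J_i)^Tv=O(\sqrt\eta)|v|$, solving for $\xi$ gives
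$$
|\theta-\theta^*-v|\le C|y|+O(\sqrt\eta)|v|.
$$
The projection removes the first term of (9). By (3), for small $\eta$ we get $v^T\dot v\le-c|v|^2+C|y|^2$. The function $V=\|y\|_1+|v|^2$ is therefore positive definite around $\theta^*$, and close enough to $\theta^*$,
$$
\dot V\le-\frac cn\mathbf 1\{y\ne0\}-c|v|^2+C|y|^2\le-cV
$$
almost everywhere. This proves the claim.

**Lower bound in (a).** Fix $\Phi\in\mathcal G$ and such a pattern. Consider $\omega\in W$ with $\mathrm{err}(\mathbf a,\omega)\le C_1n^{-1/2}$, where the constant $C_1$ is chosen below. Let $x\in X_0$ and
$$
n^{-1/2}\le t-\bar r\beta/\lambda\le2n^{-1/2}.
$$
Then $|z|\le Cn^{-1/2}$ by (6), so $p_Z(0)\ge cn^{d/2}$.

The $2k$ variables $\delta(s_i,1),\delta(s_i,2)$ are independent Gaussians with unit variance and bounded means. With probability at least $c$, all lie within $1$ of $-1/\eta$. Also, $|Z|\le1$ and $|r|^2\le3mn$ with probability $1-o(1)$. On the intersection of these events, (8) and G1 give $n^{-1}\sum_{s,a}R_s|\delta^\circ(s,a)|=O(1)$. Evaluating $J_i$ at $\delta^\circ$, we obtain
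$$
\eta J_i=\eta\big[\phi(s_i,2)\delta^\circ(s_i,2)-\phi(s_i,1)\delta^\circ(s_i,1)\big]+O(\eta)=-e_i+O(\eta).
$$
So, given $Z=0$, the zero is certified with probability at least $c$.

By G2 and (6), $A_x=I+(\lambda-1)\omega\omega^T+o(1)$. The leading matrix maps $L$ to itself with determinant $\lambda$. At a certified zero, the columns of $\eta J$ are within $O(\sqrt\eta)$ of an orthonormal basis of $L^\perp$. Hence $|\det Z'|\ge cn^{-k}$. By Theorem A.1, the expected number of certified zeros with this pattern, given $\Phi$, is at least
$$
c\,\Psi_k\int_W\mathbf 1\{\mathrm{err}(\mathbf a,\omega)\le C_1n^{-1/2}\}\,d\omega .
$$

Now fix distinct states $s_1,\dots,s_k$ and average over $\Phi$. They have the required types with probability at least $c$. Given their features, Lemma A.3 shows that the indicator has mean at least $1/2$ for each $\omega\in W$, if $C_1$ is large. Excluding $\mathcal G^c$ lowers the expected integral by $o(1)$. Each of the at least $cn^k$ tuples thus contributes at least $c\Psi_k$.

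Different tuples give different equilibria. At a certified zero, $J$ has full column rank, so $\theta^*$ determines $x^*$. This proves the lower bound.

**Part (b).** Let $k=d-1$. Each tuple $\tau$ of states of types $1,\dots,d-1$ gives one ray, with direction $\omega_\tau=e_d+O(\eta)$ and reference policy $\mathbf a_\tau$. On $\mathcal G$, let $Y$ count the rays that carry a certified zero, and put $Y=0$ otherwise. The preceding argument and Bézout's bound give $\mathbb EY\ge cn^{(d-1)/2}$.

Fix $\Phi\in\mathcal G$. By (5), a certified zero on the ray of $\tau$ implies the event
$$
\mathcal E_\tau=\{\operatorname{dist}(b_{\mathbf a_\tau},\ \mathbb R A_{\mathbf a_\tau}\omega_\tau)\le C/n\}.
$$
Projecting onto the orthogonal complement of this line gives $\Pr(\mathcal E_\tau)\le Cn^{-(d-1)/2}$. Suppose $\rho=|\omega_\tau-\omega_{\tau'}|\ge n^{-2/3}$. Since $\rho=O(\eta)$, Lemma A.6 applies and gives in the same way
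$$
\Pr(\mathcal E_{\tau'}\mid\mathcal E_\tau)\le C(n\rho)^{-(d-1)/2}.
$$

If $|\omega_\tau-\omega_{\tau'}|\le\rho$, then every state $s$ of $\tau'$ satisfies $|(\phi(s,2)-\phi(s,1))^T\omega_\tau|\le2\rho$. For $\rho\ge n^{-2/3}$, G3 allows at most $Cn\rho$ such states, and hence at most $C(n\rho)^{d-1}$ such tuples. Summing over dyadic ranges of $\rho$,
$$
\sum_{\tau'}\Pr(\mathcal E_{\tau'}\mid\mathcal E_\tau)\le Cn^{(d-1)/3}+C\sum_{i\ge0}(n2^{-i})^{(d-1)/2}\le Cn^{(d-1)/2}.
$$
There are at most $n^{d-1}$ tuples, so $\mathbb EY^2\le Cn^{d-1}$. The Paley–Zygmund inequality gives $\Pr(Y\ge\mathbb EY/2)\ge c$.

**Part (c).** Fix $\Phi\in\mathcal G$ and put $B_{\mathbf a}=(\Phi^TD_{\mathbf a}^2\Phi)^{-1/2}A_{\mathbf a}$. When $\bar r=0$, the landmark of $\mathbf a$ is $B_{\mathbf a}^{-1}$ times a standard Gaussian vector. Integrating out the radius shows that its direction has density $|\det B_{\mathbf a}|/|B_{\mathbf a}\omega|^d$ with respect to the uniform probability measure $\mathsf u$ on the sphere. Summing over regions,
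$$
\mathbb E[N_0\mid\Phi]=\int\frac{|\det B_{\mathbf a(\omega)}|}{|B_{\mathbf a(\omega)}\omega|^d}\,\mathsf u(d\omega),
$$
where $\mathbf a(\omega)$ is greedy at $\omega$. The integrand does not change when $B_{\mathbf a(\omega)}$ is rescaled. By G2, this matrix is a scalar multiple of $I+(\kappa^{-1}-1)\omega\omega^T+O(n^{-1/3})$. The integrand is therefore $\kappa^{d-1}+O(n^{-1/3})$, uniformly in $\omega$. ∎

## B Chattering, Collapse and Non-convergence

Fix $\Phi\in\mathcal G$. For a given instance, the update in (1) is $\alpha_j(f(\theta_j)+M_{j+1})$, where $(M_j)$ is a martingale difference sequence with $|M_{j+1}|$ at most a constant times $1+|\theta_j|$.

We use the theorem of Robbins and Siegmund (1971): if adapted $V_j,W_j\ge0$ satisfy
$$
\mathbb E[V_{j+1}\mid\mathcal F_j]\le V_j+\text{const}\cdot\alpha_j^2(1+V_j)-W_j,
$$
then a.s. $V_j$ converges and $\sum_jW_j<\infty$. By (3), $\theta^Tf(\theta)\le0$ outside a large ball. Taking $V_j$ to be the squared distance from $\theta_j$ to that ball shows that the iterates are a.s. bounded.

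**Proof of Corollary 2.2.** Suppose $\mathbf a_j=\mathbf a$ for all $j\ge j_0$. The iterates cannot stay at the origin, since every $r(s,a)\phi(s,a)$ is a.s. nonzero. So (3) applies to $\mathbf a$.

From time $j_0$, the iterates agree with the recursion whose policy is frozen at $\mathbf a$. That recursion converges a.s. to the landmark, by Robbins–Siegmund with $V_j=|\theta_j-A_{\mathbf a}^{-1}b_{\mathbf a}|^2$. Hence $\mathbf a$ is greedy at its landmark. The landmark has a density given $\Phi$, so a.s. it has no ties, and $N_0\ge1$. The result follows from $\Pr(N_0\ge1)\le\mathbb EN_0$ and Theorem 2.1(c). ∎

**Proof of Theorem 2.3.** Let $\tilde r$ be a standard Gaussian reward vector. Let $\Xi=\max_{\mathbf a}|\Phi^TD_{\mathbf a}\tilde r|$, the maximum being over policies greedy at some unit vector.

By (4), two policies whose directions are within $\rho\ge n^{-2/3}$ have $L^2$ distance at most $C\rho^{3/8}n^{-1/2}$ for this Gaussian process. There are also only $O(n^d)$ such policies. The covering number at radius $un^{-1/2}$ is therefore at most $(1+C/u)^{4d}$. This follows from a net of the sphere when $u\ge Cn^{-1/4}$, and from the total count otherwise. Dudley's entropy bound gives
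$$
\mathbb E\,\Xi\le Cn^{-1/2}. \tag{10}
$$

*(a)* Write $r=\bar r\mathbf 1+\tilde r$. If $\Xi\le|\bar r|\beta/2$, then G2 gives $\theta^Tb_{\mathbf a}\le0$ whenever $\mathbf a$ is greedy at $\theta$. By (3), $\theta^Tv\le-c|\theta|^2$ for all $v\in h(\theta)$. So there is no nonzero equilibrium, and Robbins–Siegmund with $V_j=|\theta_j|^2$ gives $\theta_j\to0$. Markov's inequality and (10) give the stated probability.

*(b)* The Cauchy–Schwarz inequality, applied to the Gaussian likelihood ratio, gives for every measurable set $B$ and vector $g$
$$
\Pr(\tilde r\in B)\ge e^{-|g|^2}\Pr(\tilde r+g\in B)^2. \tag{11}
$$
Take $g=-\Lambda n^{-1/2}\mathbf 1$ with $\Lambda$ a large constant, and use the proof of (a).

*(c)* Take $g=\Lambda n^{-1/2}(\mathbf 1+\chi)$, so that $|g|\le C\Lambda$ by G1. Put $\vartheta=\Lambda\beta n^{-1/2}$. For a large constant $\Lambda$, (10) gives $\Xi\le\vartheta/4$ with probability at least $1/2$. By (11), it suffices to prove the conclusion for the rewards $\tilde r+g$ on this event.

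By G2, every $v\in h(t\omega)$ with $t>0$ satisfies
$$
\big|v-(\vartheta-\lambda t)\omega+\vartheta\Omega\omega\big|\le\vartheta/2+Cn^{-1/3}t. \tag{12}
$$
The vectors $\omega$ and $\Omega\omega$ are orthonormal. So $(\vartheta-\lambda t)\omega-\vartheta\Omega\omega$ has norm at least $\max\{\vartheta,\lambda t/\sqrt2\}$, which exceeds the right side of (12). There is thus no nonzero equilibrium.

Suppose $\theta_j\to\theta^*\ne0$. Bounded iterates make $\sum_j\alpha_jM_{j+1}$ converge a.s., so $\sum_j\alpha_jf(\theta_j)$ converges too. But $0\notin h(\theta^*)$, so some linear functional of $f$ is bounded below by a positive number near $\theta^*$. This contradicts B3.

Finally, suppose $\theta_j\to0$. Put $\omega_j=\theta_j/|\theta_j|$, or $\omega_j=f(0)/|f(0)|$ if $\theta_j=0$; note that $f(0)\ne0$ a.s. Then
$$
|\theta_{j+1}|\ge\omega_j^T\theta_{j+1}=|\theta_j|+\alpha_j\omega_j^Tf(\theta_j)+\alpha_j\omega_j^TM_{j+1}.
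$$
By (12), $\omega_j^Tf(\theta_j)\ge\min\{\vartheta/4,|f(0)|\}$ for all large $j$. The martingale terms have a convergent sum. Hence $|\theta_j|\to\infty$, a contradiction. ∎
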